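# The Value of Knowing State-Dependent Noise in Gaussian-Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the mean estimate of a Gaussian Process (GP) can be improved by learning which samples are noisy. We use the radial basis function kernel with a fixed length scale on a $d$-dimensional cube, and we average the error over the GP prior. With $N$ samples and $m=\log N/\log\log N$, the total squared error for spread-out samples is of order $m^d$. We show that (i) for every placement of the samples, no method improves on the constant-noise GP at the training states by more than $O(m^{d-1})$, and (ii) for spread-out samples, the best improvement has an explicit leading constant. For $d\ge2$, this constant depends only on the noise variance, and not on the length scale, the sampling density, or the assumed noise level. For $d=1$, the same holds for most sample sizes, and we determine the oscillation at the others.

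## I. Introduction

Gaussian-process (GP) models of residual dynamics are often trained on data whose noise level varies with the state. Menner and Berntorp [1] learn this variation with a second GP and report two advantages. The uncertainty bounds become accurate, and the mean estimate needs less data because reliable samples receive more weight. They support the second advantage by simulations, in which an oracle GP that knows the noise serves as the benchmark. This paper asks how large the second advantage can be, and answers the question exactly for large data sets.

### A. Motivating Example

The first example in [1] has uniformly distributed states and a noise variance $g$ that rises linearly from $0.1$ to $2$. Suppose the unknown function were a constant. The variance of the plain average would then exceed that of the optimally weighted average by the limiting factor $\mathbb E[g]\,\mathbb E[1/g]\approx1.66$. One might expect a GP to gain a similar factor.

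Instead, the factor tends to one. For most $N$, the oracle lowers the mean squared error by
$$
\frac{(\sqrt2-\sqrt{0.1})^2/4+o(1)}{N}\approx\frac{0.30}{N},
$$
whatever the length scale and whatever constant noise level the classical GP assumes. The error itself is asymptotic to $1.05\log N/(N\log\log N)$.

### B. Contributions and Proof Strategy

The GP effectively fits the polynomial modes of degree up to about $m$. We show that knowing the noise helps only for modes near this cutoff. Hence, the error scales like the volume of the set of fitted modes, whereas the gain scales like its surface.

Theorem 1 bounds the gain for arbitrary training states, using a trace inequality that requires no information about eigenvectors. Theorem 2 computes the gain by reducing the problem near the cutoff to a spectral factorization of $g$. The oracle is the optimal estimator, so both results limit every algorithm that learns the noise.

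### C. Related Works

*GPs with input-dependent noise:* Algorithms are given in [1]–[3]. The convergence analysis in [1] replaces the kernel matrix by the identity and does not address the estimation error. In [4], learning curves are derived for constant noise, and unequal noise is treated for a diagonal kernel matrix. In [5], contraction rates are obtained when the assumed variances approach the true ones. In contrast, we keep the assumed variance wrong and compute the resulting loss, which is of lower order than the error.

*Efficiency of unweighted estimators:* Least squares can be asymptotically efficient under stationary errors [6], and added regressors can replace weighting [7]. On the other hand, weighting gains a constant factor in functional linear regression [8]. We are not aware of an earlier formula for the gain in GP regression, or of a bound of surface order that is uniform over the training states.

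*Szegő asymptotics:* Surface terms expressed by spectral factors are familiar from the strong Szegő theorem and its multivariate versions [9]. The idea of passing from recurrence coefficients to a translation-invariant limit is taken from [10]. A quadratic analogue of our constant is the limiting variance for multivariate orthogonal polynomial ensembles in [11]. The quantity $Q$ below is the variance of a linear statistic of a determinantal process, and its commutator form is standard, see, e.g., [12]. Lemma 3 uses the commuting differential operator of Slepian and Pollak [13]. It collects classical properties of spheroidal functions, which we prove for completeness.

### D. Preliminaries and Notation

Let $\Omega=[-1,1]^d$ and
$$
k(x,w)=\exp(-l\|x-w\|^2),\qquad m=\frac{\log N}{\log\log N},\qquad N\ge3,
$$
with $l>0$ fixed. Any other cube reduces to $\Omega$ by a shift and a change of $l$.

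A function also denotes its multiplication operator, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. For a multi-index, $|\alpha|=\sum_k\alpha_k$. The $k$-th unit vector is $\iota_k$, and $\mathbf 1=\sum_k\iota_k$. Constants $c$ are independent of $N$ and may change from line to line.

For $f$ on $\Omega$ and $\beta\in\mathbb Z^d$, we define the Chebyshev coefficients
$$
\hat f_\beta=(2\pi)^{-d}\int_{[0,2\pi]^d}f(\cos\theta_1,\dots,\cos\theta_d)\,e^{-i\beta\cdot\theta}\,d\theta .
$$
For $f>0$, the corresponding arithmetic and geometric means are $f_A=\hat f_0$ and $f_G=\exp\big(\widehat{(\log f)}_0\big)$.

## II. Problem Statement

### A. Gaussian-Process Regression

As in [1], one component of the residual dynamics is observed as
$$
y^i=h(x^i)+\epsilon^i,\qquad \epsilon^i\sim\mathcal N(0,g(x^i)),\qquad i=1,\dots,N .
$$

**Assumption 1.** The function $h$ is a centered GP with kernel $k$, and $h,\epsilon^1,\dots,\epsilon^N$ are independent. The variance $g$ is positive and Lipschitz on $\Omega$. The states $x^i\in\Omega$ are deterministic.

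Random states that are independent of $h$ and of the standardized noise are covered by conditioning.

Let $K$ be the kernel matrix, $Y$ the vector of measurements, and $k_{x,X}$ the row vector with entries $k(x,x^i)$. A GP that assumes the noise variance $v$ has the mean
$$
\lambda_v(x)=k_{x,X}\big(K+\operatorname{diag}(v(x^i))\big)^{-1}Y .
$$
The *classical GP* is $\lambda_s$ with a constant $s=\sigma_0^2>0$. The *oracle GP* is $\lambda_g$.

The following assumption is needed only for the exact asymptotics.

**Assumption 2.** There are a positive Lipschitz density $p$ on $\Omega$ and $\eta\in(0,1]$ such that, for all Lipschitz $f$,
$$
\Big|\frac1N\sum_if(x^i)-\int fp\,dx\Big|\le cN^{-\eta}\operatorname{Lip}(f).
$$

Independent samples from $p$ satisfy this almost surely, by Hoeffding's inequality on a partition into cubes of side about $N^{-1/(4d)}$.

### B. Gain from Knowing the Noise

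We measure the total error of an estimator $\lambda$ at the training states and at new states by
$$
R_N^{\rm in}(\lambda)=\sum_i\mathbb E\big(\lambda(x^i)-h(x^i)\big)^2,\qquad
R_N(\lambda)=N\int\mathbb E(\lambda-h)^2\,p\,dx .
$$
The *gains* are
$$
\Delta_N^{\rm in}=R_N^{\rm in}(\lambda_s)-R_N^{\rm in}(\lambda_g),\qquad
\Delta_N=R_N(\lambda_s)-R_N(\lambda_g).
$$
Since $\lambda_g=\mathbb E[h\mid Y]$, these are the largest improvements over the classical GP that any estimator can achieve. The goal is to determine their size.

## III. Mathematical Formulation of the Gain

### A. Operator Representation

For a positive trace-class operator $T$ and positive invertible operators $V,W$, let
$$
Z(T,V,W)=(T+V)^{-1/2}(V-W)(T+W)^{-1}T .
$$
Unless stated otherwise, $T$ is the operator on $L^2(\Omega,dx)$ with kernel $Ne^{2l\,x\cdot w}$, and
$$
\rho=p\,e^{-2l\|x\|^2},\qquad V=g/\rho,\qquad W=s/\rho,\qquad Z=Z(T,V,W).
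$$
We further define
$$
S=T(I+T)^{-1},\qquad C=I-S,\qquad Q(f)=\|C^{1/2}fS^{1/2}\|_F^2. \tag{1}
$$

### B. Limiting Constants

The main constant is
$$
D=\frac12\sum_{\beta\in\mathbb Z^d}|\beta_1+\dots+\beta_d|\;\hat g_\beta\,\widehat{(\log g)}_\beta . \tag{2}
$$
For $d=1$, we also need
$$
F(\tau)=D+(g_A-g_G)\left(\frac{\tau^2}{(\tau+s)^2}-\frac{\tau}{\tau+g_G}\right)+\frac{\tau^2(g_G-s)^2}{(\tau+s)^2(\tau+g_G)} . \tag{3}
$$
This function is continuous on $[0,\infty]$, with $F(0)=F(\infty)=D$.

## IV. Theoretical Properties of the Gain

Lemma 1 expresses the gain as a Hilbert–Schmidt norm, and Lemma 2 bounds such norms. Together they give Theorem 1. Lemma 3 describes the modes near the cutoff, which leads to Theorem 2. Assumption 1 holds throughout. The Appendix contains the complete version of each sketched proof.

**Lemma 1.** With $G=\operatorname{diag}(g(x^i))$, we have $\Delta_N^{\rm in}=\|Z(K,G,sI)\|_F^2$. Under Assumption 2, both $\Delta_N$ and $\Delta_N^{\rm in}$ equal $\|Z\rho^{1/2}\|_F^2+o(1)$, and
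$$
R_N(\lambda_g)=\operatorname{tr}[T(T+V)^{-1}g]+o(1).
$$

*Proof (Sketch).* We complete a square and replace sums over the states by integrals. ∎

**Lemma 2.** There is $c=c(d,l)$ such that, for every real Lipschitz $f$,
$$
Q(f)\le c\,\big(\|f\|_\infty^2+\operatorname{Lip}(f)^2\big)\,m^{d-1}.
$$
The same bound holds if $T$ in (1) is replaced by the kernel matrix of any $N$ states in $\Omega$.

*Proof (Sketch).* We shift the Taylor coefficients of the kernel in one coordinate. This changes the effective degrees of freedom by only $O(m^{d-1})$. ∎

**Lemma 3.** The kernel $e^{2lxw}$ on $L^2[-1,1]$ has an orthonormal eigenbasis $e_0,e_1,\dots$ with nonincreasing eigenvalues $\kappa_j>0$ such that
$$
\|e_j-L_j\|=O(1/j),\qquad \frac{\kappa_j}{\kappa_{j-1}}=\frac{l}{2j}\big(1+O(1/j)\big),
$$
where $L_j$ is the orthonormal Legendre polynomial.

*Proof (Sketch).* The integral operator commutes with a bounded perturbation of the Legendre operator. ∎

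**Theorem 1 (Arbitrary states).** For all $N\ge3$ and all $x^1,\dots,x^N\in\Omega$,
$$
0\le\Delta_N^{\rm in}\le c\,m^{d-1},
$$
where $c$ depends only on $d$, $l$, $s$, $\min g$, $\max g$, and $\operatorname{Lip}(g)$. In particular, the gain is bounded for a scalar state.

*Proof.* Use $K$ in (1). Then $(K+G)^{-1}\le cC$, and $(K+sI)^{-1}K$ equals $S^{1/2}$ times a matrix of norm at most $\max(1,1/s)$. Lemma 1 gives $\Delta_N^{\rm in}\le cQ(g-s)$, and Lemma 2 applies. ∎

**Theorem 2 (Exact gain).** Let Assumption 2 hold. Then $R_N(\lambda_g)\sim g_A\,m^d/d!$, and $D>0$ unless $g$ is constant. Moreover:

(i) If $d\ge2$, then
$$
\Delta_N=\big(D+o(1)\big)\frac{m^{d-1}}{(d-1)!}.
$$

(ii) If $d=1$, let $\tau_N$ be a number among $N\rho_G\kappa_j$, $j\ge0$, whose logarithm is closest to zero. Then
$$
\Delta_N=F(\tau_N)+o(1).
$$
Thus $\Delta_N\to D$ along a set of $N$ of logarithmic density one. The set of all limit points is $F([0,\infty])$, which is a nondegenerate interval if $g$ is not constant.

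Statements (i) and (ii) also hold for $\Delta_N^{\rm in}$, so the order in Theorem 1 is sharp.

*Proof (Sketch).* We localize the norm in Lemma 1 to modes near the cutoff. There, multiplication by $x_k$ becomes multiplication by $\cos\theta_k$, and the limit can be factorized explicitly. ∎

*Remark 1 (Relative gain).* For $d\ge2$, and for most $N$ if $d=1$,
$$
\frac{R_N(\lambda_s)}{R_N(\lambda_g)}=1+\left(\frac{d\,D}{g_A}+o(1)\right)\frac{\log\log N}{\log N}.
$$
The classical GP is therefore asymptotically efficient. The ratio approaches one very slowly, which is consistent with a visible advantage at moderate $N$.

*Remark 2 (Identity kernel matrix).* If $K$ is replaced by $I$, as in the analysis in [1], the first formula of Lemma 1 becomes
$$
\Delta_N^{\rm in}=\sum_i\frac{(g(x^i)-s)^2}{(1+s)^2(1+g(x^i))}.
$$
Under Assumption 2, this grows linearly in $N$ unless $g\equiv s$. Hence, that approximation does not describe the gain at a fixed length scale.

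*Remark 3 (Scope).* The results average over the prior, keep $l$ and $s$ fixed, and exclude states chosen in response to the measurements. We do not analyze how close a particular algorithm comes to the oracle.

## V. Examples

### A. Illustrative Estimation Example

Let $d=1$ and let $g$ be affine. Then $g(\cos\theta)=|u_0\pm u_1e^{i\theta}|^2$, where $u_0+u_1=\sqrt{\max g}$ and $u_0-u_1=\sqrt{\min g}$. It follows that $g_G=u_0^2$ and
$$
D=g_A-g_G=\tfrac14\big(\sqrt{\max g}-\sqrt{\min g}\big)^2 .
$$
The variance in Section I-A has $g_A=1.05$, $g_G\approx0.749$, and $D\approx0.301$.

For the choice $s=g_G$, (3) becomes $F(\tau)=D\,(1-\tau s/(\tau+s)^2)$. The gain thus dips to about $3D/4$ each time the data begin to resolve a new mode, and then returns to $D$.

### B. Application to Stochastic Control

The friction model in [1] has $g(x)=0.8\max(0,x)+0.2$ and uniformly sampled velocities $x\in[-1,1]$. Theorem 2 applies to this noise model, so learning the noise lowers the mean squared error of the friction estimate by only $O(1/N)$.

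The effect on the uncertainty bounds does not vanish. Even if $h$ is known exactly, the band $h\pm2\sigma_0$ with $\sigma_0^2=0.2$ has probability $63\%$ at $x=1$, instead of the nominal $95\%$.

## VI. Conclusions

This paper determined how much knowledge of state-dependent noise can improve the mean of a GP with the radial basis function kernel. The gain at the training states was bounded by a surface term for all placements of the samples, and its exact asymptotics were derived for spread-out samples. The relative gain decays like $\log\log N/\log N$. For large data sets, the lasting benefit of a noise model is therefore the calibration of the uncertainty bounds.

## Appendix: Proofs

Throughout, $a_j=(2l)^j/j!$.

### Proof of Lemma 1

Let $H_W=T(T+W)^{-1}$ and $\mathcal C(H)=(I-H)T(I-H)^*+HVH^*$. Completing the square gives
$$
\mathcal C(H)=H_VV+(H-H_V)(T+V)(H-H_V)^* .
$$
Since $H_W-H_V=H_W(V-W)(T+V)^{-1}$,
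$$
\mathcal C(H_V)=H_VV,\qquad \mathcal C(H_W)-\mathcal C(H_V)=Z^*Z. \tag{4}
$$
For the triple $(K,G,sI)$, $\mathcal C(H)$ is the error covariance of the estimate $HY$ at the training states. This proves the first claim.

Next, define the features $\Phi_\alpha(x)=e^{-l\|x\|^2}\prod_k\sqrt{a_{\alpha_k}}\,x_k^{\alpha_k}$. Then $h=\sum_\alpha\xi_\alpha\Phi_\alpha$ in law, with independent standard normal $\xi_\alpha$. For positive Lipschitz $f$, let
$$
M_f=\sum_if(x^i)\Phi(x^i)\Phi(x^i)^T,\qquad \bar M_f=N\int f\,\Phi\Phi^Tp\,dx .
$$
The coefficient vector of $\lambda_v$ is $(I+M_{1/v})^{-1}\sum_i\Phi(x^i)y^i/v(x^i)$. Hence,
$$
R_N(\lambda_v)=\operatorname{tr}\big[\bar M_1(I+M_{1/v})^{-1}(I+M_{g/v^2})(I+M_{1/v})^{-1}\big], \tag{5}
$$
and $R_N^{\rm in}(\lambda_v)$ is the same expression with $M_1$ in place of $\bar M_1$.

Let $n=\lceil\log N\rceil$. We have
$$
\sum_{|\alpha|\ge n}\Phi_\alpha(x)^2\le\sum_{j\ge n}(2ld)^j/j!=O(N^{-4}).
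$$
Deleting these features thus changes $M_f$ and $\bar M_f$ by $O(1/N)$ in trace norm.

If $\xi$ is supported on $|\alpha|<n$, then $\xi^T\Phi=e^{-l\|x\|^2}q$ for a polynomial $q$ of degree less than $n$. Markov's inequality gives $\operatorname{Lip}(q)\le cn^2\|q\|_\infty$, and the Legendre expansion gives $\|q\|_\infty\le cn^d\|q\|_{L^2}$. By Assumption 2,
$$
|\xi^T(M_f-\bar M_f)\xi|\le cN^{-\eta}n^{2d+2}\,\xi^T\bar M_1\xi .
$$
At most $n^d$ features are retained. With $B=(I+\bar M_1)^{-1/2}$, the operator $B(M_f-\bar M_f)B$ therefore has trace norm $O(N^{-\eta/2})$, and $\operatorname{tr}(B\bar M_1B)=O(n^d)$.

Expression (5) is unchanged if the leading factor and each $I+M_f$ are multiplied by $B$ on both sides. The operators $B(I+\bar M_f)B$ and their inverses are uniformly bounded. Hence, for $v\in\{s,g\}$, replacing every $M$ by $\bar M$ changes both risks by $O(n^dN^{-\eta/2})=o(1)$.

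Finally, let $(U\xi)(x)=\sqrt N e^{l\|x\|^2}\xi^T\Phi(x)$. Then $UU^*=T$, $\bar M_f=U^*f\rho\,U$, and
$$
U(I+\bar M_{1/v})^{-1}=(I-H_{v/\rho})U .
$$
After the replacement, (5) thus equals $\operatorname{tr}[\rho\,\mathcal C(H_{v/\rho})]$. The remaining claims follow from (4). ∎

### Proof of Lemma 2

In both cases, $T$ has a kernel $\omega(x)\omega(w)e^{2l\,x\cdot w}$ with $\int\omega^2\le2^dN$. The underlying measure is Lebesgue measure or counting measure on the samples.

For positive trace-class $A$, let $\operatorname{dof}(A)=\operatorname{tr}A(I+A)^{-1}$. By the min–max principle, $\operatorname{dof}$ is monotone, and $\operatorname{dof}(XAX)\le\operatorname{dof}(A)$ for a self-adjoint contraction $X$. It is subadditive, because $\operatorname{tr}A(I+A+A')^{-1}\le\operatorname{dof}(A)$ for $A'\ge0$.

Let $X$ be multiplication by $x_1$. Let $B$ have the kernel $\omega(x)\omega(w)\exp(2l\sum_{k\ge2}x_kw_k)$, so that
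$$
T=\sum_{j\ge0}a_jX^jBX^j .
$$
Expand the exponential in $B$ and split the series at order $n=\lceil2m\rceil$. The first part has rank at most $n^{d-1}$. The second has trace at most $2^dN\sum_{j\ge n}(2ld)^j/j!=O(1)$. Hence, $\operatorname{dof}(B)\le cm^{d-1}$.

*Bound on $Q(1)$:* Let $T_r=\sum_ja_{j+r}X^jBX^j$. Since $a_{j+r}\le a_ja_r$, we have $T_r\le a_rT$. Fix $r$ with $a_r\le1/2$. The decomposition
$$
T=\sum_{j<r}a_jX^jBX^j+X^rT_rX^r
$$
gives $\operatorname{dof}(T)\le cm^{d-1}+\operatorname{dof}(T/2)$. Comparing eigenvalues,
$$
Q(1)=\operatorname{tr}SC\le2\big(\operatorname{dof}(T)-\operatorname{dof}(T/2)\big)\le cm^{d-1}.
$$

*Bound on $Q(x_1)$:* Let $\mu=\min(1,1/(2l))$ and $A=\mu T_1$. Then $A\le T$ and $\mu T=\mu B+XAX$. Thus,
$$
\operatorname{dof}(T)-\operatorname{dof}(A)\le\operatorname{dof}(T)-\operatorname{dof}(\mu T)+\operatorname{dof}(B)\le\mu^{-1}Q(1)+cm^{d-1}.
$$
Moreover, $X(I+A)X\le I+T$. This means that $(I+A)^{1/2}XC^{1/2}$ is a contraction, so $XCX\le(I+A)^{-1}$. The operator $(I+A)^{-1}-C$ is positive and has trace $\operatorname{dof}(T)-\operatorname{dof}(A)$. Therefore,
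$$
Q(x_1)=\operatorname{tr}(SXCX)\le\operatorname{tr}SC+\operatorname{dof}(T)-\operatorname{dof}(A)\le cm^{d-1}.
$$
The same argument applies to each coordinate.

*General $f$:* Let $S(x,w)$ be the kernel of $S$. Expanding the trace gives
$$
Q(f)=\operatorname{tr}(f^2SC)+\frac12\iint\big(f(x)-f(w)\big)^2S(x,w)^2 . \tag{6}
$$
Hence, $Q(f)\le\|f\|_\infty^2Q(1)+\operatorname{Lip}(f)^2\sum_kQ(x_k)$. ∎

### Proof of Lemma 3

The kernel equals $\sum_ja_jx^jw^j$ and polynomials are dense, so the integral operator is positive and injective. Let
$$
\mathcal L=-\partial_x(1-x^2)\partial_x-4l^2x^2,
$$
with the domain of the Legendre operator. Differentiation shows that $\mathcal L_xe^{2lxw}$ is symmetric in $x$ and $w$. The two operators therefore commute and have a joint orthonormal eigenbasis $e_j$, which consists of entire functions. Order it by the eigenvalues $\chi_j$ of $\mathcal L$. The min–max principle gives $|\chi_j-j(j+1)|\le4l^2$.

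The coefficients $b_{ji}=\langle e_j,L_i\rangle$ satisfy
$$
\big(i(i+1)-\chi_j\big)b_{ji}=4l^2\langle x^2e_j,L_i\rangle .
$$
For large $j$ and $i\ne j$, the factor on the left has modulus at least $|i-j|(i+j+1)/2$. The Bessel and Cauchy–Schwarz inequalities yield
$$
\sum_{i\ne j}b_{ji}^2=O(j^{-2}),\qquad\sum_{i\ne j}\sqrt{2i+1}\,|b_{ji}|=O(j^{-1/2}).
$$
Choosing $b_{jj}\ge0$ gives $\|e_j-L_j\|=O(1/j)$. The Legendre recurrence then implies
$$
\big\|xe_j-\tfrac12(e_{j-1}+e_{j+1})\big\|=O(1/j). \tag{7}
$$

The product $\langle L_i',L_k\rangle$ equals $\sqrt{(2i+1)(2k+1)}$ if $i-k$ is positive and odd, and vanishes otherwise. The two coefficient bounds thus give $\langle e_j',e_{j-1}\rangle=2j+O(1)$. Differentiating the integral equation for $e_j$ and pairing with $e_{j-1}$ gives
$$
\kappa_j\langle e_j',e_{j-1}\rangle=2l\,\kappa_{j-1}\langle xe_j,e_{j-1}\rangle .
$$
With (7), this proves the eigenvalue ratio. In particular, $\kappa_j$ eventually decreases to zero, so sorting the eigenvalues permutes only finitely many indices. ∎

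### Proof of Theorem 2

The operator $T$ has eigenfunctions $e_\alpha=\bigotimes_ke_{\alpha_k}$ and eigenvalues $t_\alpha=N\prod_k\kappa_{\alpha_k}$. By Lemma 1, it suffices to evaluate
$$
\sum_\alpha\delta_\alpha,\qquad\delta_\alpha=\|Z\rho^{1/2}e_\alpha\|^2 .
$$
Let $\Gamma_W=(T+W)^{-1}$, and define $\Gamma_V$ likewise. We use the identities
$$
\Gamma_WT=I-\Gamma_WW=S+\Gamma_W(1-W)S, \tag{8}
$$
$$
\Gamma_W=C^{1/2}\big(S+C^{1/2}WC^{1/2}\big)^{-1}C^{1/2}. \tag{9}
$$
The operator in parentheses and its inverse are bounded uniformly in $N$. By (8), the $\delta_\alpha$ are uniformly bounded.

*Step 1: Counting modes.* Lemma 3 gives $\log t_\alpha=\log N-|\alpha|\log|\alpha|+O(|\alpha|+1)$. Hence, for fixed $\varepsilon\in(0,1)$ and large $N$,
$$
t_\alpha\ge N^{\varepsilon/2}\ \text{ if }|\alpha|\le(1-\varepsilon)m,\qquad\sum_{|\alpha|\ge(1+\varepsilon)m}t_\alpha\le N^{-\varepsilon/2}. \tag{10}
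$$
Lemma 3 also gives
$$
t_{\alpha+\iota_k}/t_\alpha\asymp1/(\alpha_k+1). \tag{11}
$$

For a fixed integer $r\ge1$, define the layer
$$
\Lambda_r=\{\alpha:m^{-r}\le t_\alpha<m^r\}.
$$
Its points satisfy $|\alpha|=m+o(m)$, so each has a coordinate of at least $m/(2d)$. Consider the part of an axis-parallel line where the moving coordinate is at least $m/(2d)$. By (11), it contains at most $2r+1$ points of $\Lambda_r$ for large $N$.

Consequently, a cube of side $b\ge1$ contains at most $crb^{d-1}$ points of $\Lambda_r$, with $c$ independent of $r$. In particular,
$$
\#\Lambda_r\le crm^{d-1}. \tag{12}
$$

*Step 2: Localization for polynomials.* Call a sequence of operators *negligible* if its squared Hilbert–Schmidt norm is $o(m^{d-1})$. For $r\in\mathbb Z$, let $P_r$ project onto the modes with $t_\alpha\ge m^r$. For $r\ge1$, $\Pi_r=P_{-r}-P_r$ projects onto the layer.

We have $\kappa_{j+i}\le c2^{-i}\kappa_j$ for all $i,j\ge0$. On each axis-parallel line, the sums $\sum_{t_\alpha\ge m}1/t_\alpha$ and $\sum_{t_\alpha<1/m}t_\alpha$ are therefore $O(1/m)$. Only $O(m^{d-1})$ lines meet $\{|\alpha|\le2m\}$. With (10), it follows that $C^{1/2}P_1$ and $S^{1/2}(I-P_{-1})$ are negligible.

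Next, we show that $(I-P_{r-2})x_kP_r$ is negligible. This operator is a direct sum over the lines parallel to $\iota_k$. On one line, $P_r$ retains the first $J\le2m$ modes. If $J\ge1$, then $P_{r-2}$ retains at least $J+1$ modes by (11).

The projections onto the first $J$ functions $e_j$ and $L_j$ differ in Hilbert–Schmidt norm by at most
$$
2\Big(\sum_{j\ge J}\|e_j-L_j\|^2\Big)^{1/2}=O(J^{-1/2}).
$$
Multiplication by $x_k$ raises polynomial degrees by one, so the line contributes $O(1/J)$ to the squared norm. By (10), all but $O(\varepsilon m^{d-1})$ of the $O(m^{d-1})$ lines with $J\ge1$ have $J\ge\varepsilon m$. There is no exceptional line if $d=1$. Letting $\varepsilon\to0$ proves the claim.

By induction, $(I-P_{r-2b})fP_r$ and its adjoint are negligible for every polynomial $f$ of degree at most $b$. Now let $f,q$ be such polynomials, and write $I-\Pi_r=P_r+(I-P_{-r})$. Since $S$ commutes with the projections, the preceding facts show that
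$$
C^{1/2}fS^{\gamma}q\,(I-\Pi_r)\ \text{ is negligible for }r\ge4b+1,\ \gamma\in\{\tfrac12,1\}. \tag{13}
$$

*Step 3: Localization of the gain.* Let $[f]=\limsup_Nm^{1-d}Q(f)$. By (12) and (13), a polynomial $f$ of degree at most $b\ge1$ satisfies $[f]\le cb\|f\|_\infty^2$.

For $\varepsilon\in(0,1)$, let $q$ be the Taylor polynomial of $e^{iz/\varepsilon}$ of degree $\lceil10/\varepsilon\rceil$. On $[-1,1]$, we have $|q|\le2$ and $|\varepsilon q'(z)-ie^{iz/\varepsilon}|\le1/4$. Hence, $|q(z)-q(z')|\ge|z-z'|/(2\varepsilon)$ whenever $|z-z'|\le\varepsilon$. Every Lipschitz $f$ therefore satisfies
$$
\big(f(x)-f(w)\big)^2\le4\varepsilon^2\operatorname{Lip}(f)^2\sum_k|q(x_k)-q(w_k)|^2+4\varepsilon^{-2}\|f\|_\infty^2\|x-w\|^2 .
$$
Insert this into (6). Lemma 2 and the polynomial bound for $\operatorname{Re}q$ and $\operatorname{Im}q$ give
$$
[f]\le c\big(\varepsilon\operatorname{Lip}(f)^2+\varepsilon^{-2}\|f\|_\infty^2\big).
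$$
The Bernstein polynomials $f_n$ of $f$ converge uniformly and have bounded Lipschitz constants. Thus $[f-f_n]\to0$.

By (8) and (9),
$$
Z=B_1C^{1/2}(V-W)S+B_2C^{1/2}(1-W)S
$$
with uniformly bounded operators $B_1,B_2$. Approximate $V-W$ and $1-W$ by Bernstein polynomials, and approximate $\rho^{1/2}$ uniformly by polynomials. Lemma 2 and (13) then give
$$
\lim_{r\to\infty}\ \limsup_{N\to\infty}\ m^{1-d}\sum_{\alpha\notin\Lambda_r}\delta_\alpha=0. \tag{14}
$$

*Step 4: Local limit.* Consider multi-indices $\alpha^N$, possibly along a subsequence, whose coordinates all tend to infinity. Suppose that, for each $\beta\in\mathbb Z^d$,
$$
t_{\alpha^N+\beta}\to\begin{cases}\infty,&\beta\cdot\mathbf1<0,\\ t,&\beta\cdot\mathbf1=0,\\ 0,&\beta\cdot\mathbf1>0,\end{cases} \tag{15}
$$
where $0\le t<\infty$, and $t=0$ if $d\ge2$. We claim that $\delta_{\alpha^N+j\iota_1}$ converges for each $j\in\mathbb Z$. The limits $\delta_j^\infty$ depend on the sequence only through $t$, and
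$$
\sum_j\delta_j^\infty=\begin{cases}D,&t=0,\\ F(\rho_Gt),&d=1.\end{cases} \tag{16}
$$

Identify $e_{\alpha^N+\beta}$ with $e^{i\beta\cdot\theta}$ in $L^2$ of the torus with normalized measure. Extend all operators by zero on the remaining frequencies, except that the operator inverted in (9) is extended by the identity.

By (7), $x_k$ converges strongly to $\cos\theta_k$. By polynomial approximation, every continuous multiplier $f$ converges strongly to $f(\cos\theta)$. By (15), $S$ and $C^{1/2}$ converge strongly as well. Strong convergence is preserved by bounded products and by uniformly bounded inverses.

Hence, by (9), $\Gamma_W$ has a strong limit. The limit vanishes on the frequencies with $\beta\cdot\mathbf1<0$. On the others, it is the inverse of $EWE+tE_0$, where $E$ and $E_0$ project onto $\beta\cdot\mathbf1\ge0$ and $\beta\cdot\mathbf1=0$. The same holds for $V$. Since
$$
Z^*Z=(I-W\Gamma_W)(V-W)\Gamma_V(V-W)(I-\Gamma_WW),
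$$
the limits $\delta_j^\infty$ exist.

To evaluate them, write $\theta=(\vartheta,\vartheta+\varphi_2,\dots,\vartheta+\varphi_d)$. The frequency in $\vartheta$ is $\beta\cdot\mathbf1$, so the limit operators act separately on each circle with fixed $\varphi$. Thus $\sum_j\delta_j^\infty$ is the average over $\varphi$ of the trace, on one circle, of the limit of $\rho^{1/2}Z^*Z\rho^{1/2}$.

A positive Lipschitz function $f$ on the circle with $\log f=\sum_n\ell_ne^{in\vartheta}$ factorizes as
$$
f=|f_+|^2,\qquad f_+=\exp\Big(\ell_0/2+\sum_{n>0}\ell_ne^{in\vartheta}\Big).
$$
Both $f_+$ and $1/f_+$ are bounded and have only nonnegative frequencies.

Let $w_0>0$ be the constant coefficient of $W_+$. On the range of $E$,
$$
EWE+tE_0=(EW_+^*E)\,(I+tw_0^{-2}E_0)\,(EW_+E).
$$
The limit of $\Gamma_W$ is therefore $W_+^{-1}J_W(W_+^*)^{-1}$. Here $J_W$ multiplies negative, zero, and positive frequencies by $0$, $w_0^2/(w_0^2+t)$, and $1$, respectively. The limit of $I-\Gamma_WW$ is $W_+^{-1}(I-J_W)W_+$.

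Let $u=g_+=\sum_{n\ge0}u_ne^{in\vartheta}$. Then $V_+/W_+=u/\sqrt s$ and $\rho^{1/2}=\sqrt s/|W_+|$. The required trace is the squared Hilbert–Schmidt norm of
$$
J_V^{1/2}\,\frac{V-W}{V_+^*W_+}\,(I-J_W)\,W_+\rho^{1/2}
=J_V^{1/2}\Big(u-\frac{s}{u^*}\Big)(I-J_W)\,\frac{W_+}{|W_+|}. \tag{17}
$$
The last factor is unitary and can be dropped. Only rows $i\ge0$ and columns $j\le0$ of $u-s/u^*$ contribute. These entries are $u_{i-j}$ for $i>j$, and $u_0-s/u_0$ for $i=j=0$.

If $t=0$, the squared norm is $\sum_nn|u_n|^2$. This is the mean of $-iu'u^*=-i(\log u)'g$ over the circle. Averaging over $\varphi$ and using Parseval's identity gives
$$
\sum_{\beta\cdot\mathbf1>0}(\beta\cdot\mathbf1)\,\widehat{(\log g)}_\beta\,\hat g_\beta=D .
$$

If $d=1$, put $\tau=\rho_Gt$. In the squared norm of (17), row zero has the weight $a=g_G/(g_G+\tau)$, and column zero has the weight $b=\tau^2/(\tau+s)^2$. The squared norm is thus
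$$
\sum_{n\ge1}(n-1+a+b)|u_n|^2+ab\,(u_0-s/u_0)^2 .
$$
Since $u_0^2=g_G$ and $\sum_{n\ge1}|u_n|^2=g_A-g_G$, this equals $F(\tau)$. This proves (16).

The calculation also shows that $D\ge0$. If $D=0$, then $g(\cos\theta)$ is invariant under shifts along $\mathbf1$. It is even in each variable, so it is also invariant along $\mathbf1-2\iota_k$, and hence along each $\iota_k$. Thus $g$ is constant.

*Step 5: The case $d=1$.* Write $\tau_N=N\rho_G\kappa_{j(N)}$ and pass to a subsequence with $\tau_N\to\tau\in[0,\infty]$. Consecutive values of $\log\kappa_j$ differ by $\log j+O(1)$. Hence, $t_{j(N)-1}\to\infty$ and $t_{j(N)+1}\to0$.

If $\tau<\infty$, then (15) holds with $\alpha^N=j(N)$ and $t=\tau/\rho_G$. If $\tau=\infty$, it holds with $\alpha^N=j(N)+1$ and $t=0$. By (11), $\Lambda_r$ lies within $r+2$ steps of $\alpha^N$. Therefore, (14) and (16) give $\sum_\alpha\delta_\alpha\to F(\tau)$. This proves $\Delta_N=F(\tau_N)+o(1)$.

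By the size of the gaps, the $N$ with $|\log\tau_N|\le\sqrt{\log j(N)}$ have logarithmic density zero. Outside this set, $F(\tau_N)\to D$. Every $\tau\in(0,\infty)$ is a limit point of $\tau_N$, as the choice $N=\lceil\tau/(\rho_G\kappa_j)\rceil$ shows. Finally, $F'(0)=-(g_A-g_G)/g_G<0$ if $g$ is not constant. This proves (ii).

*Step 6: The case $d\ge2$.* Call $\alpha\in\Lambda_r$ *exceptional* if $\min_k\alpha_k\le2\varepsilon m$ or $|\alpha_1-\alpha_2|\le\varepsilon m$. Since $|\alpha|=m+o(m)$, the exceptional points are covered by $O(\varepsilon^{2-d})$ cubes of side $\varepsilon m$. By Step 1, there are $O(r\varepsilon m^{d-1})$ of them.

We first show that, for fixed $b>1$,
$$
\#\{\alpha:1/b\le t_\alpha\le b\}=o(m^{d-1}). \tag{18}
$$
These points lie in $\Lambda_1$. There are $o(m)$ choices of $|\alpha|$ and $O(m^{d-2})$ choices of $\alpha_3,\dots,\alpha_d$. With these fixed, the non-exceptional points lie on two segments in the direction $\iota_1-\iota_2$.

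A step along a segment multiplies $t_\alpha$ by $(1+o(1))\alpha_2/\alpha_1$. This factor is at least $1+c\varepsilon$ on one segment and at most $1-c\varepsilon$ on the other. Each segment therefore contributes $O_{\varepsilon,b}(1)$ points. Letting $\varepsilon\to0$ proves (18). By a diagonal argument, (18) also holds for some sequence $b=b_N\to\infty$.

Now consider the lines parallel to $\iota_1$, indexed by $\alpha'=(\alpha_2,\dots,\alpha_d)$. Call a line *regular* if

- $\min_{k\ge2}\alpha_k\ge\varepsilon m$ and $|\alpha'|\le(1-\varepsilon)m$, and
- it carries no eigenvalue in $[1/b_N,b_N]$.

For large $N$, there are $(1+O(\varepsilon))\,m^{d-1}/(d-1)!$ regular lines. The other lines contain $O(r\varepsilon m^{d-1})$ points of $\Lambda_r$. Indeed, such a point is either exceptional or is one of at most $O(r)$ non-exceptional points on one of $o(m^{d-1})$ lines.

Take any sequence of regular lines, and let $\alpha^N$ be the first point on the line with $t_\alpha<1$. By (10), all its coordinates lie in $[\varepsilon m/2,2m]$. Further, $t_{\alpha^N}\to0$ and $t_{\alpha^N-\iota_1}\to\infty$. By (11), for fixed $\beta$ and $\varepsilon$,
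$$
t_{\alpha^N+\beta}\asymp m^{-\beta\cdot\mathbf1}\,t_{\alpha^N},
$$
so (15) holds with $t=0$. The sequence of lines was arbitrary, so the convergence in Step 4 is uniform over regular lines.

On each regular line, $\Lambda_r$ lies within $r+2$ steps of $\alpha^N$. For the upper bound, we sum over these steps and use the boundedness of $\delta_\alpha$ on the other lines. For the lower bound, we keep only the regular lines. Letting $N\to\infty$ and then $\varepsilon\to0$ gives
$$
\limsup_N m^{1-d}\sum_{\alpha\in\Lambda_r}\delta_\alpha\le\frac{D}{(d-1)!},\qquad
\liminf_N m^{1-d}\sum_\alpha\delta_\alpha\ge\frac{\sum_{|j|\le r}\delta_j^\infty}{(d-1)!}.
$$
Letting $r\to\infty$ and using (14) and (16) proves (i).

*Step 7: Error of the oracle.* The adjoint of (8), with $V$ in place of $W$, gives
$$
\operatorname{tr}[T\Gamma_Vg]=\operatorname{tr}(Sg)+\operatorname{tr}\big[S^{1/2}(1-V)\Gamma_V\,gS^{1/2}\big].
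$$
By (9) and Lemma 2, the last term has modulus at most $c\sqrt{Q(1-V)Q(g)}=O(m^{d-1})$.

By (7), $\langle e_\alpha,ge_\alpha\rangle\to g_A$ as $\min_k\alpha_k\to\infty$. With (10), this yields $\operatorname{tr}(Sg)\sim g_A\,m^d/d!$. Lemma 1 completes the proof. ∎

## References

[1] M. Menner and K. Berntorp, "Gaussian processes with state-dependent noise for stochastic control," arXiv:2305.16229, 2023.

[2] P. Goldberg, C. Williams, and C. Bishop, "Regression with input-dependent noise: A Gaussian process treatment," *Advances in Neural Information Processing Systems*, vol. 10, 1997.

[3] K. Kersting, C. Plagemann, P. Pfaff, and W. Burgard, "Most likely heteroscedastic Gaussian process regression," *Int. Conf. on Machine Learning*, 2007.

[4] L. Le Gratiet and J. Garnier, "Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression," arXiv:1210.2879, 2012.

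[5] F. Seizilles and M. Siebel, "Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems," arXiv:2603.28177, 2026.

[6] U. Grenander, "On the estimation of regression coefficients in the case of an autocorrelated disturbance," *Ann. Math. Statist.*, vol. 25, 1954.

[7] S. J. Jun and J. Pinkse, "Adding regressors to obtain efficiency," *Econometric Theory*, vol. 25, 2009.

[8] A. Delaigle, P. Hall, and T. V. Apanasovich, "Weighted least squares methods for prediction in the functional data linear model," arXiv:0902.3319, 2009.

[9] H. Widom, "Szegő's limit theorem: The higher-dimensional matrix case," *J. Funct. Anal.*, vol. 39, 1980.

[10] J. Breuer and M. Duits, "Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients," *J. Amer. Math. Soc.*, vol. 30, 2017.

[11] R. Bardenet and A. Hardy, "Monte Carlo with determinantal point processes," *Ann. Appl. Probab.*, vol. 30, 2020.

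[12] H.-S. Tran, P. Gupta, and S. Ghosh, "Determinantal sampling on general spaces: Fast approximation via diffusion geometry," arXiv:2607.06644, 2026.

[13] D. Slepian and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty—I," *Bell Syst. Tech. J.*, vol. 40, 1961.
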